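# MATHEMATICS

Claude

*Autonomous unpublished manuscript*

## ON ALGORITHMS OF RAPID DESCENT WITHOUT MEMORY

**Abstract.** We study minimization over a convex body in $\mathbb R^n$ by methods that choose a feasible descent direction from the current gradient and the active normal alone, and then perform an exact line search. For $n\ge3$, every deterministic rule of this kind fails on some ball or linear program. We give a random rule with polynomial complexity, assuming an interior starting point and a suitably small slope parameter. For a linear objective it takes, with high probability, $\tilde O(n\kappa^2)$ steps, where $\kappa$ is at most the ratio of the diameter to the starting depth, divided by the relative accuracy. For any objective with Lipschitz gradient it reaches an approximately stationary point in polynomially many steps. For $n\ge6$, no isotropic, strictly feasible rule improves the exponent of $\kappa$.

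---

The simplest way to minimize a function $Q$ over a convex domain $D$ is to pick a direction that lowers $Q$ and respects the currently active constraints, minimize along it, and repeat. Ivanov <sup>(1)</sup> proposed such a method, in which the direction is pushed off the active constraints by a small amount $\sigma$, and outlined a proof that it reaches any prescribed accuracy. Methods of this kind can *jam*: the steps shrink in a corner and the iterates converge to a non-optimal point <sup>(2, 3)</sup>. The standard remedies use more information, such as the nearly active constraints <sup>(2)</sup> or all the constraints <sup>(4)</sup>. Rosen's method <sup>(5)</sup> needs only the active constraints and converges when they are linear <sup>(6)</sup>, but its tangent directions are infeasible on a curved boundary.

Random directions give almost sure convergence by a classical argument <sup>(7)</sup>. That argument waits for one lucky direction, which in a corner may have exponentially small probability. Randomized feasible directions with a regularized line search are studied in <sup>(8)</sup>. Radial subgradient methods <sup>(9)</sup> have polynomial bounds, but they keep a fixed interior point, use prescribed step sizes and are not descent methods.

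Here we ask whether a method with none of these aids can have polynomial complexity. We show that a suitable random rule does, for linear objectives (Theorem 1) and for smooth, possibly nonconvex ones (Theorem 2). The bounds involve neither the number of constraints nor the curvature of the boundary. We know of no earlier bound of this kind for this class of methods. We then show that no deterministic rule of the class converges on all convex problems (Theorem 3), and that the quadratic dependence in Theorem 1 is unavoidable for isotropic rules (Theorem 4). We count line searches, and do not claim to outrun methods outside the class.

Our rule is a tilted form of the cosine law used for sampling boundaries <sup>(10)</sup>. Dieker and Vempala <sup>(11)</sup> bounded the mixing time of that law under a curvature assumption; we use no mixing estimate. The Cauchy–Schwarz step in our main lemma is a quadratic form of the Darrozès–Guiraud inequality of kinetic theory <sup>(12)</sup>.

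Let $D\subset\mathbb R^n$ be a compact convex set with interior, $n\ge2$, $d=n-1$, and let $Q$ be continuously differentiable. A boundary point is *regular* if it has a single inward unit normal $N$; almost all boundary points are regular. If $D$ is given by smooth convex constraints $H_j\le0$ satisfying Slater's condition, then $N$ is the unit vector along $-\operatorname{grad}H_j$ for an active $j$. We write $|S|$ for surface area, $t_\pm=\max(\pm t,0)$, and $C$ for sufficiently large absolute constants. The sign $\tilde O$ hides logarithms. The method $Y_\sigma$, $\sigma>0$, has three parts.

**A. The starting point.** We are given $x_0$ such that $D$ contains the ball of radius $r$ about $x_0$.

**B. The step.** Given $x_k$ and a direction $v_k$, let $x_{k+1}=x_k+\tau_kv_k$ minimize $Q$ on the part of the ray lying in $D$. For nonconvex $Q$ one may instead stop at the first zero of the derivative along the ray, or at the exit point if there is none.

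**C. The direction.** At the current point let $g=\operatorname{grad}Q/|\operatorname{grad}Q|$. Let $y^\perp$ be the projection of a vector $y$ on $g^\perp$, and let $\varphi$ be the standard Gaussian density on $g^\perp$. Take
$$v=u-\sigma g,\qquad u\in g^\perp,$$
where $u$ is random with density $\omega\varphi$. At an interior point $\omega=1$. At a boundary point
$$\omega(u)=\frac{(v,N)_+}{Z},\qquad Z=\int (v,N)_+\,\varphi(u)\,du. \tag{1}$$
If $\operatorname{grad}Q=0$ or $N=g$, the point is stationary and the method stops.

If $N^\perp\ne0$, put $\nu=N^\perp/|N^\perp|$ and $b=\sigma(g,N)/|N^\perp|$. Then $(v,N)=|N^\perp|((u,\nu)-b)$. So only one coordinate of $u$ is not Gaussian, and a direction costs $O(n)$ operations and one-dimensional draws.

If the ray from $x$ leaves $D$ at $x'=x+\tau v$, then $\sigma\tau^d\,du=(v,N(x'))_-\,dS(x')$. Hence $x'$ has surface density
$$\frac{\omega(u)\varphi(u)\,(v,N(x'))_-}{\sigma\tau^d}. \tag{2}$$
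In particular, almost surely all boundary iterates are regular.

Suppose first that $Q$ is linear, with $|\operatorname{grad}Q|=1$. Any convex program can be given a linear objective by adding one variable. Fix a minimizer $x^*$ and put $z(x)=Q(x)-Q(x^*)$ and $h=z(x_0)$. For $0<\varepsilon\le1/2$ choose $\Gamma$ such that
$$|x-x^*|\le\Gamma z(x)\quad\text{for } x\in D,\ \varepsilon h\le z(x)\le h,$$
and put $\kappa=\Gamma h/r$. Note that $\Gamma\ge1$ and $h\ge r$.

**Theorem 1.** *Let $Q$ be linear, $0<\eta<1$, and $\delta:=\sigma r/h\le 1/(9\kappa^2)$. Put $L=\ln\frac{n}{\delta\varepsilon\eta}$. With probability at least $1-\eta$, the method $Y_\sigma$ gives $z(x_k)\le\varepsilon h$ for all*
$$k\ge C\delta^{-1}(n+L)L .$$
*For the largest admissible $\sigma$, this is $\tilde O(n\kappa^2)$ steps.*

If $D$ has diameter $R$, one can always take $\kappa=R/(r\varepsilon)$. For a linear program with a unique solution, $\kappa$ can be chosen independently of $\varepsilon$. A single $\sigma$ then serves for all $\varepsilon$, and the number of steps is polylogarithmic in $1/\varepsilon$.

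The idea is to compare the method with an imaginary one that knows a feasible descent direction and shifts its Gaussian by a vector $a$ towards it. At each boundary point the comparison gains an amount of first order in the shift, and loses only $|a|^2$.

**Lemma.** *Let $Q$ be linear, $\sigma\le1$, $0<\delta\le1/8$ and $M^2\ge40n$. Let $S\subset\partial D$ be a Borel set, and start the method at an interior point of $D$ or a regular point of $S$. Let $a:S\to g^\perp$ and $w:S\to(0,\infty)$ be Borel functions, and put $F(x,u)=w(x)\varphi(u-a(x))$. Assume:*

*(i) at regular $x\in S$ we have $|a(x)|^2\le\delta$, and $(u-\sigma g,N(x))\ge0$ whenever $|u-a(x)|\le\delta$;*

*(ii) $F(x',u)\ge F(x,u)$ whenever $x$ and $x'=x+\tau(u-\sigma g)$ lie in $S$, $\tau>0$ and $|u|\le M$.*

*Let $E_k$ be the event that $x_1,\dots,x_k\in S$, that $|u_0|,\dots,|u_{k-1}|\le M$, and that $\tau_0\ge t$. Then*
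$$\mathbf P(E_k)^2\le\frac{\sup w}{\inf w}\cdot\frac{|S|\,e^{2M^2}}{\sigma t^d}\,e^{-\delta(k-1)}. \tag{3}$$
*Moreover, at every point where (i) holds,*
$$\omega(u)\le5(1+|u|),\qquad \mathbf P(|u|>M)\le e^{-M^2/8},\qquad Z\ge\sigma/10. \tag{4}$$
*The first two bounds in (4) also hold at interior points.*

**Proof.** Put $\psi(b)=\mathbf E(\xi-b)_+$ for a standard normal $\xi$. This function is decreasing and convex, with $\psi(0)=(2\pi)^{-1/2}$, $\psi'(0)=-1/2$ and $\psi(-b)=\psi(b)+b$. It is log-concave, being a convolution of log-concave functions.

Condition (i) excludes $N=g$. If $N=-g$, then $\omega=1$, $Z=\sigma$, and no descending ray exits at the point. Otherwise $Z=|N^\perp|\psi(b)$. Put $p=(a,\nu)$. Taking $u=a-\delta\nu$ in (i) gives
$$\beta:=p-b\ge\delta .$$

Thus $b\le|a|<0.36$ and $\psi(b)\ge\max(1/5,-b)$, which proves the first bound in (4). The second follows from $\int e^{|u|^2/4}\varphi\,du=2^{d/2}$ and from $5(1+s)\le e^{s^2/16}$ for $s\ge M$. For the third, use $Z\ge-\sigma(g,N)$ if $(g,N)\le-1/2$. In the remaining case $|N^\perp|\ge\sigma/2$, and $Z\ge|N^\perp|/5$.

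Let $m_k$ be the surface density of $x_k$ on the event $E_k$. Define
$$F_-(x)=\int(v,N(x))_-F(x,u)\,du,\qquad I_k=\int_S\frac{m_k^2}{F_-}\,dS ,$$
with $0/0=0$. Then $F_-=w|N^\perp|\psi(\beta)\le w$. We claim that $I_{k+1}\le e^{-\delta}I_k$.

For fixed $v$, the map from the entry point $x$ of a chord to its exit point $x'$ carries $(v,N)_+dS$ to $(v,N)_-dS$. Indeed, both measures project to $|v|$ times Lebesgue measure on $v^\perp$. Put $f(x,u)=m_k(x)\varphi(u)/Z(x)$ for $x\in S$, $|u|\le M$, and $f=0$ otherwise. Then for $x'\in S$,
$$m_{k+1}(x')=\int f(x,u)\,(v,N(x'))_-\,du .$$
By the Cauchy–Schwarz inequality and (ii),
$$\frac{m_{k+1}(x')^2}{F_-(x')}\le\int\frac{f(x,u)^2}{F(x,u)}\,(v,N(x'))_-\,du .$$
Integrate over $x'$ and return to the variable $x$. This gives $I_{k+1}\le\int_S\Theta\,m_k^2F_-^{-1}\,dS$, where
$$\Theta=\frac{F_-}{Z^2}\int(v,N)_+\frac{\varphi^2}{F}\,du .$$
Since $\varphi(u)^2/\varphi(u-a)=e^{|a|^2}\varphi(u+a)$ and $b-p=-\beta$,
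$$\Theta=e^{|a|^2}\,\frac{\psi(\beta)\psi(b+p)}{\psi(b)^2}
=e^{|a|^2}\cdot\frac{\psi(\beta)}{\psi(\beta)+\beta}\cdot\frac{\psi(b-p)\psi(b+p)}{\psi(b)^2}.$$
The last factor is at most 1 by log-concavity. The middle one is at most $(1+\sqrt{2\pi}\,\delta)^{-1}\le e^{-2\delta}$. Hence $\Theta\le e^{-\delta}$, as claimed.

To bound $I_1$, let $v=u-\sigma g$ be the direction from $x_0$ to $x'\in S$. For $y\in g^\perp$ we have $\varphi(u-a+y)\ge(2\pi)^{-d/2}e^{-|u-a|^2-|y|^2}$. Applying Jensen's inequality in $y$ gives
$$F_-(x')\ge w(x')\,2^{-d/2}e^{-|u-a(x')|^2}(v,N(x'))_- .$$
Together with (2) and (4), this yields
$$I_1\le\sup\frac{m_1}{F_-}\le\frac{5(1+M)e^{(M+1)^2}}{\sigma t^d\inf w}\le\frac{e^{2M^2}}{\sigma t^d\inf w}.$$
Finally, $\mathbf P(E_k)^2=(\int m_k\,dS)^2\le I_k\int_SF_-\,dS\le I_k|S|\sup w$. ∎

We shall use the fact that the part of a convex surface lying in a ball of radius $R$ has area at most that of the sphere, hence at most $34R^d$.

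**Proof of Theorem 1.** Let $S=\{x\in\partial D:\varepsilon h<z(x)\le h\}$, and put
$$a(x)=\sigma\left(\frac{2(x^*-x)^\perp}{z(x)}+\frac{(x_0-x^*)^\perp}{h}\right),\qquad w(x)=\left(\frac h{z(x)}\right)^{3M^2}.$$
We have $\delta\le\sigma\le\sigma\Gamma=\delta\kappa\le1/9$. Also $|a|\le3\delta\kappa$, so $|a|^2\le\delta$.

For $y\in g^\perp$ with $|y|\le r$, the point $x^*+\frac{z(x)}{2h}(x_0+y-x^*)$ lies in $D$. The vector from $x$ to this point is a positive multiple of $a(x)+\sigma y/h-\sigma g$. This proves (i).

Along a chord with ends in $S$ and $|u|\le M$,
$$\frac{dz}{d\tau}=-\sigma,\qquad \frac{da}{d\tau}=\frac\sigma z\left(-2u+\frac{2\sigma(x^*-x)^\perp}{z}\right).$$
Therefore
$$\frac{d}{d\tau}\ln F\ge\frac\sigma z\left(3M^2-(M+1)(2M+1)\right)\ge0,$$
which proves (ii).

If $|u_0|\le M$, then $\tau_0\ge t:=r/(M+1)$. Also $|S|\le34(\Gamma h)^d$. By (3) and (4),
$$\mathbf P(z(x_k)>\varepsilon h)\le ke^{-M^2/8}+\left(34\,\varepsilon^{-3M^2}e^{2M^2}\bigl(\kappa(M+1)\bigr)^d\delta^{-1}e^{-\delta(k-1)}\right)^{1/2}.$$
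Take $k=\lfloor C\delta^{-1}(n+L)L\rfloor$ and $M^2=40n+8\ln(2k/\eta)$. Then $M^2=O(n+L+\ln C)$ and $\ln\kappa\le L$, so for large $C$ each term is at most $\eta/2$. Later iterates have smaller $z$. ∎

We turn to nonlinear objectives, convex or not. A line search may now end inside $D$, and $g$ changes from point to point. Put
$$\operatorname{gap}(x)=\max_{y\in D}\,(\operatorname{grad}Q(x),x-y).$$
This vanishes exactly at stationary points, and for convex $Q$ it bounds $Q(x)-\min_DQ$. The method is unchanged by rescaling $x$ or $Q$, so the normalization below only requires a Lipschitz gradient.

**Theorem 2.** *Let $D$ have diameter at most 1. On $D$, let $|\operatorname{grad}Q|\le1$ and let $\operatorname{grad}Q$ be 1-Lipschitz. Let $0<\varepsilon,\eta<1$ and $\sigma\le\varepsilon^2r/20$. With probability at least $1-\eta$, the method $Y_\sigma$ gives $\operatorname{gap}(x_k)\le\varepsilon$ for some*
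$$k\le K:=\left\lceil\frac{Cn^4}{\sigma^4r^2\varepsilon^2}\ln^3\frac n{\sigma\eta}\right\rceil .$$
*For convex $Q$ it follows that $Q(x_K)-\min_DQ\le\varepsilon$. For the largest admissible $\sigma$, $K=\tilde O(n^4r^{-6}\varepsilon^{-10})$.*

**Proof.** Put
$$L=\ln\frac K{\sigma\eta},\quad M^2=40nL,\quad \delta=\frac{\sigma r}{10},\quad s_0=\frac\sigma{2M},\quad \rho=\frac{c\,\varepsilon\delta\sigma}{M^3},$$
where $c$ is a small absolute constant. Any fixed product of powers of $n,M,K,\varepsilon,r,\sigma$ is $e^{O(L)}$. The implied constants in this proof do not depend on the constant in $K$.

We consider only iterates with gap greater than $\varepsilon$. At such points $|\operatorname{grad}Q|>\varepsilon$. Write $\theta_k=v_k/|v_k|$ and $\ell_k=|x_{k+1}-x_k|$. For each $k<K$ we shall exclude four events, each of probability at most $e^{-3L}$. Their total probability is less than $\eta$.

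1\) *Condition (i) holds locally.* Let $\operatorname{gap}(\bar x)>\varepsilon$ and $g=g(\bar x)$. Choose $y\in D$ with $h_0=(g,\bar x-y)>\varepsilon$, and put $y'=y+\frac{h_0}4(x_0-y)$. The ball of radius $h_0r/4$ about $y'$ lies in $D$, and $h_1=(g,\bar x-y')$ lies between $\frac34h_0$ and $\frac54h_0$.

At any boundary point within $\rho\le\varepsilon r/8$ of $\bar x$, every direction $y'-\bar x+y''$ with $|y''|\le h_0r/8$ is feasible. Multiply these directions by $\sigma/h_1$. We obtain (i) at all such points, for the direction $g(\bar x)$ and the constant vector $a=\sigma(y'-\bar x)^\perp/h_1$. Indeed,
$$\frac{\sigma h_0r}{8h_1}\ge\delta,\qquad |a|^2\le\frac{16\sigma^2}{9\varepsilon^2}\le\delta .$$
Taking $\bar x=x_k$ shows that (4) applies at each iterate. The first excluded event is $|u_k|>M$.

2\) *Decrease in one step.* Now $|v_k|\le2M$, so $-(\theta_k,g(x_k))\ge s_0$. The derivative of $Q$ along $\theta_k$ is therefore at most $-\varepsilon s_0/2$ up to distance $\varepsilon s_0/2$. It follows that a step shorter than $\varepsilon s_0/2$ ends at the exit point of its ray. Since $2\rho<\varepsilon s_0/2$, we also get
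$$Q(x_k)-Q(x_{k+1})\ge\tfrac12\varepsilon s_0\min(\ell_k,\rho). \tag{5}$$

3\) *What follows a long step.* Put $\lambda_1=\rho/K$. We show that if $\ell_k\ge\lambda_1$, then $\ell_{k+1}$ or $\ell_{k+2}$ is at least some $\lambda_2=e^{-O(nL)}$.

We use a lemma of Schütt and Werner <sup>(13)</sup>. If a convex body contains a ball of radius $r$ and $r_1\le r$, then the boundary points lying on a ball of radius $r_1$ contained in the body make up at least the fraction $(1-r_1/r)^d$ of its surface. The remaining points of $\partial D$ thus have area at most $34dr_1/r$.

By (2) and (4), the exit point of the $k$-th ray has density $e^{O(nL)}$ on the event that $|u_k|\le M$ and the chord has length at least $\lambda_1$. The second excluded event is that such a chord ends at one of the remaining points. Its probability is at most $e^{-3L}$ for a suitable $r_1=e^{-O(nL)}$.

If $\ell_k\ge\lambda_1$, then $x_{k+1}$ is a convex combination of $x_k$ and the exit point, with weight at least $\lambda_1$ on the latter. Hence $x_{k+1}$ lies in a closed ball contained in $D$, of radius $r_2=\lambda_1r_1$ and with some centre $q$.

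The third excluded event is that $x_k\in\partial D$, $|u_k|\le M$ and $(\theta_k,N)<\zeta$. By (1) and (4) its probability is at most $20M\zeta/\sigma$, which equals $e^{-3L}$ for some $\zeta=e^{-O(L)}$. Put $\lambda_2=r_2\zeta^4/12$.

Suppose $\ell_{k+1}<\lambda_2$. Then $x=x_{k+2}$ is a boundary point, with $|q-x|\le r_2+\lambda_2$ and $(q-x,N)\ge r_2$. Consequently
$$|q-x-r_2N|\le\sqrt{3r_2\lambda_2}=r_2\zeta^2/2 .$$
Since $(\theta_{k+2},N)\ge\zeta$, we have $|r_2\zeta\theta_{k+2}-r_2N|\le r_2(1-\zeta^2/2)$. So $x+r_2\zeta\theta_{k+2}$ lies in the ball about $q$. By 2), $\ell_{k+2}\ge\lambda_2$.

4\) *Leaving a small ball.* The fourth excluded event is that $\ell_k\ge\lambda_2$, that $x_{k+1},\dots,x_{k+K_0}$ all stay within $\rho$ of $x_k$, and that $|u_k|,\dots,|u_{k+K_0-1}|\le M$. We show that its probability is at most $e^{-3L}$ for some $K_0=O(n^2L/\delta)$.

By 2), on this event each step ends at its exit point. We can therefore compare the run with that of $Y_\sigma$ for the *linear* objective with gradient $\bar g=g(x_k)$, started at $x_k$. Let $S$ be the part of $\partial D$ within $\rho$ of $x_k$. On $S$ we have $|g(x)-\bar g|\le\gamma:=2\rho/\varepsilon$.

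Put $s=-(\theta,g)$. Then $v=\sigma\theta/s$ and $du=\sigma^ds^{-n}d\theta$. So at a boundary point the unit direction $\theta$ has density
$$c_{n,\sigma}\,Z^{-1}(\theta,N)_+\,s^{-n-1}e^{-\sigma^2/(2s^2)},\qquad s>0. \tag{6}$$
If $|u|\le M$, then $s\ge s_0$, and replacing $g$ by $\bar g$ changes $s$ by at most $\gamma\le s_0/2$. The logarithm of $s^{-n-1}e^{-\sigma^2/(2s^2)}$ then changes by $O(\gamma M^3/\sigma)$, and the new $v$ has length at most $4M$.

Rotating $\bar g$ into $g$ shows that the two values of $Z$ differ by at most $2\gamma$. By 1) and (4), the value for $\bar g$ is at least $\sigma/10$. For small $c$, the true density (6) is therefore at most $e^{\delta/4}$ times the density for $\bar g$, whenever $|u|\le M$.

Apply the lemma to the linear run, with $w=1$, the constant $a$ from 1), $t=\lambda_2/(4M)$, and $4M$ in place of $M$. Condition (ii) is trivial. The probability of our event is at most
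$$e^{\delta K_0/4}\cdot e^{O(n^2L)}e^{-\delta(K_0-1)/2},$$
which gives the assertion. We may assume $K_0\le K$.

5\) *Counting.* Suppose that $x_0,\dots,x_K$ all have gap greater than $\varepsilon$ and that no excluded event occurs. We have $\ell_0\ge\lambda_2$. If $\ell_k\ge\lambda_2$, then by 4) the $K_0$ steps beginning with the $k$-th have total length greater than $\rho$. One of them has length at least $\lambda_1$. By 3), another step of length at least $\lambda_2$ comes by index $k+K_0+1$.

Thus every block of $2K_0+2$ consecutive steps has total length greater than $\rho$. By (5), it lowers $Q$ by at least $\varepsilon s_0\rho/2$. Since $Q$ varies by at most 1 on $D$,
$$K\le(2K_0+2)\left(1+\frac2{\varepsilon s_0\rho}\right)=O\!\left(\frac{n^4L^3}{\sigma^4r^2\varepsilon^2}\right).$$
This is false when the constant in the definition of $K$ is large enough. ∎

Convergence without a rate holds for *every* $\sigma>0$ and every continuously differentiable $Q$, by the argument of <sup>(7)</sup>. Near a non-stationary point, all directions towards a suitable ball inside $D$ lower $Q$ by a fixed amount. By (6) and its analogue at interior points, their probability is bounded below. Some neighbourhood of the point is therefore almost surely visited only finitely often. Countably many such neighbourhoods cover the non-stationary points, so almost surely every limit point is stationary.

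Deterministic rules behave differently. One variant in <sup>(1)</sup> takes, with a single active constraint $H$, the vector $\xi$ in the span of the two gradients for which $(\xi,-\operatorname{grad}H)=\sigma$ and $(\xi,-\operatorname{grad}Q)=1-\sigma$. Use coordinates $(y_1,y_2,y_3)$ and let
$$Q=y_3,\qquad D=\{y_1\pm2y_2+y_3\ge0,\ |y|\le10\}.$$
Start at $(1/2,-1/4,0)$. Along $\xi$ the slack of the active constraint grows at rate $\sigma$, while that of the other linear constraint falls at rate $8/5-\sigma$. For every $\sigma\le1/2$ the iterates alternate between the two planes, and the step parameters sum to $1/(8/5-2\sigma)$. Thus $Q$ stays above $-5/3$, although $\min_DQ\le-7$. The convergence theorem of <sup>(1)</sup> therefore fails for this variant, however small $\sigma$ is.

No other fixed deterministic choice converges on all convex problems either. Fix a linear objective with unit gradient $g$. A *deterministic rule* is any map, with no regularity assumed, that assigns to each unit vector $N\ne g$ a direction $v(N)$ with $(v,g)<0\le(v,N)$. It is used wherever exactly one constraint is active and has inward normal $N$.

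**Theorem 3.** *Let $n\ge3$. For every deterministic rule there are a domain $D$ and a starting point on $\partial D$ such that the iterates, with exact line search, converge to a non-optimal point. The domain is a ball or a polytope with at most $2n+2$ facets, and exactly one constraint is active at every iterate.*

**Proof.** If $(v(N),N)=0$ for some $N\ne\pm g$, start on a ball at the point with inward normal $N$. The step is zero. Otherwise, normalize so that $(v(N),N)=1$ for all $N\ne\pm g$. The vector $T(N)=v(N)+v(-N)$ is orthogonal to $N$. It is nonzero, because $(T(N),g)<0$.

The sphere without $\pm g$ is covered by the countably many sets
$$E=\{N:\ |T(N)|>1/j,\ |v(-N)-q|<1/(4j)\},\qquad j\in\mathbb N,\ q\in\mathbb Q^n .$$
By Baire's theorem, one of them is dense in an open cap. Fix $N\in E$ in this cap and write $T=T(N)$. Since $n\ge3$, there is a unit vector $\theta\perp N$ outside the span of $N$ and $g$ with $(\theta,T)\ge\frac34|T|$.

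Choose $N'\in E$ such that $y=N'-N$ is small and $y/|y|$ is close to $\theta$. Then $g$ is not in the span of $N$ and $N'$. Moreover $|v(-N')-v(-N)|<|T|/2$, so
$$(v(N)+v(-N'),y)\ge|T||y|/5 .$$
The numbers $\mu_1=1+(v(N),y)$ and $\mu_2=1+(v(-N'),y)$ are therefore positive, and $\mu_1\mu_2\ge1+|T||y|/5-O(|y|^2)>1$.

Consider the wedge $(N,x)\ge0$, $(-N',x)\ge0$, and start on its first wall, off the edge. Along $v(N)$ the first slack grows at rate 1 and the second falls at rate $\mu_1$. Along $v(-N')$ the second grows at rate 1 and the first falls at rate $\mu_2$. The iterates alternate between the walls, and every two steps divide the nonzero slack by $\mu_1\mu_2$. They converge geometrically to a point of the edge, on which $Q$ is not constant. Intersect the wedge with a cube containing the trajectory and its limit in its interior. ∎

It remains to ask whether a better random rule could lower the power of $\kappa$. For a linear objective, call a method *isotropic* if it has the following two properties.

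- Its first direction is a descent direction whose law is invariant under the orthogonal maps fixing $g$.
- At a regular boundary point with $N^\perp\ne0$ it takes $v=A\nu+B\theta-sg$, with $s>0$ and $(v,N)>0$. The numbers $A,B,s$ may be random and may depend on the whole past. Given these numbers and the past, $\theta$ is uniform on the unit sphere of $\{g,\nu\}^\perp$.

This covers $Y_\sigma$ and every strictly feasible rule without memory that commutes with the orthogonal maps fixing $g$.

**Theorem 4.** *Let $n\ge6$ and $0<\alpha\le1/100$. There is a problem with a linear objective, $\varepsilon=1/2$ and $\kappa=64/\alpha$ on which every isotropic method with exact line search satisfies $z(x_K)>h/2$ with probability at least $1/2$, for each $K\le10^{-3}\alpha^{-2}$.*

**Proof.** Use coordinates $(t,y,\zeta)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$. Let
$$Q=\zeta,\qquad D=\{|y|\le\alpha(t+\zeta),\ t\le4,\ \zeta\le1\},\qquad x_0=(1,y_0,0),\quad|y_0|=\alpha/2 .$$
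Then $h=4$ and $D$ has diameter at most 8, so we may take $\Gamma=4$ and $r=\alpha/4$. Reaching $z\le h/2$ requires $t\ge2$.

For a uniform unit vector $\theta$ in dimension $m\ge4$, the quantity $\chi=(1-\theta_1^2)^{-1/2}$ satisfies $\mathbf E\chi^2=(m-2)/(m-3)\le2$. Hence the first direction has $|v_y|\ge10\alpha|v_t|$ except with probability $200\alpha^2$. In that case the first step has $\tau|v_y|\le\alpha(3/2+\tau v_t)$. It ends at $t\le7/6$, almost surely at a regular point of the cone. Later steps that end on the cone also end at regular points, because $(v,N)>0$.

Consider an iterate on the cone with $t<2$, so that $p=t+\zeta\in(0,2)$. Put $\hat y=y/|y|$ and $c=\sqrt{1+\alpha^2}$. In the coordinates $(t,y)$ we have $\nu=(\alpha,-\hat y)/c$. Let $\theta_1$ be the component of $\theta$ along $(1,\alpha\hat y)/c$. Then $v_t=(\alpha A+B\theta_1)/c$, and strict feasibility means $j:=cA-\alpha s>0$. Direct expansion gives
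$$|y+\tau v_y|^2-\alpha^2(p+\tau(v_t-s))^2=W\tau^2-2\alpha pj\tau,$$
where
$$W=W_0-2\alpha jB\theta_1/c,\qquad W_0=B^2\chi^{-2}+jJ,\qquad J=cA+\alpha s-2\alpha^2A/c .$$
Since $J\ge\max(A,j)/2$, we have $W_0\ge|B|j/\chi$ and $W_0\ge jA/2$. So $|W-W_0|\le2\alpha\chi W_0$.

Except with probability $32\alpha^2$ we have $\chi\le1/(4\alpha)$. Then $W\ge W_0/2$, and the ray leaves the cone at $\tau=2\alpha pj/W$. The increment of $t$ up to that point is
$$\tau v_t=X+X',\qquad X=\frac{2\alpha pjB\theta_1}{cW_0},\qquad |X|\le4\alpha\chi,\qquad |X'|\le32\alpha^2\chi^2 .$$
Here $X$ is odd in $\theta_1$. Its sums, with each term restricted to $\chi\le1/(4\alpha)$ and stopped when $t\ge2$, form a martingale.

By Kolmogorov's inequality, this martingale reaches $1/2$ within $K$ steps with probability at most $128K\alpha^2$. By Markov's inequality, the sum of the $|X'|$ reaches $1/3$ with probability at most $192K\alpha^2$. If none of the listed exceptions occurs, $t$ stays below 2. Their total probability is at most $200\alpha^2+352K\alpha^2<1/2$. ∎

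Thus, in each fixed dimension $n\ge6$, the complexity of isotropic methods for a linear objective and $\varepsilon=1/2$ is $\kappa^2$ up to logarithms, and $Y_\sigma$ attains it. We do not know whether the factor $n$ in Theorem 1 is necessary, or what the best exponents in Theorem 2 are.
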